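# Complexity of Neural Network Approximation with Limited Workspace: a Trade-off between Examples and Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Kon and Plaskota showed that a network of almost minimal size can be built from an almost minimal number of observations. Their construction keeps all observations until the end. We study learners that read random examples with Gaussian noise one at a time and store only $S$ bits.

For uniform approximation on the unit ball of a reproducing kernel Hilbert space, we bound the number of examples in terms of the number $I$ of exact function values needed for error $\varepsilon$. Suppose that the noise level is fixed, the kernel is Hölder continuous on a bounded subset of $\mathbb R^d$, and $I\asymp\varepsilon^{-\gamma}$. Then the final network needs only $J\asymp\varepsilon^{-2\gamma/(\gamma+2)}$ neurons. Up to logarithms, learning in one pass requires $S\ge J$, and $\varepsilon^{-2}I(1+I/S)$ examples from the best design are then necessary and sufficient. So for no such kernel can both resources be minimal.

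For any number of passes in a fixed order, we also find the trade-off, up to logarithms, for the variation class of shallow ReLU networks in the uniform norm, and for the Sobolev class $W^s_p([0,1]^d)$, $s>d/p$, in $L_q$, $q\ge p$. For the Sobolev class and one pass, both resources can be almost minimal if and only if $q\le p(1+s/d)$.

## 1 Introduction

Kon and Plaskota (2001) attach two costs to the approximation of an unknown function $f\in\mathcal F$ by a network. The information complexity $\mathrm{IC}^{\rm wor}(\varepsilon)$ counts the observations that determine $f$ within $\varepsilon$. The neural complexity $\mathrm{NC}^{\rm wor}(\varepsilon)$ counts the neurons that represent a known $f$ within $\varepsilon$. Their main conclusion is that the problem *splits*: both minima are essentially attained by one method, also under randomization and noise.

They go on to ask when a network can have fewer neurons than there are observations. The saving can be large. Uniform approximation of a univariate function with derivative in the unit ball of $L_2$ takes about $\varepsilon^{-1}$ neurons, against $\varepsilon^{-2}$ exact values or about $\varepsilon^{-4}$ noisy ones.

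The method behind the split first fits all the data and then compresses the fit. Thus neurons are treated as scarce in the result, but as free during training. An on-line procedure, such as stochastic gradient descent, has no such freedom. What it has learned from past examples is held in the weights of the current network. We ask whether the split survives this restriction and, if it does not, what replaces it.

We let a learner read $n$ random examples with Gaussian noise, in $T$ passes, and keep $S$ bits between consecutive examples. Our main result, Theorem 2, concerns the setting of radial basis function (RBF) networks. The class is the unit ball of a Hilbert space with an arbitrary bounded reproducing kernel $K$, the neurons are the functions $K(\cdot,x)$, and the norm is uniform. Put

$$I=\mathrm{IC}^{\rm wor}(\varepsilon),\qquad J=\min\{k\ge1:\ \mathrm{IC}^{\rm wor}(\varepsilon\sqrt k)\le k\}. \tag{1}$$

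Then $2J$ neurons suffice for error $\varepsilon$. If $I$ is large and the noise level satisfies $\sigma\ge30\,\varepsilon\ln I$, then every learner with error $\varepsilon/20$ has

$$S\ge J-1\qquad\text{and}\qquad n\ \ge\ c\,\frac{\sigma^2}{\varepsilon^2}\,I\Big(\ln I+\frac{I}{ST}\Big), \tag{2}$$

whatever the distribution of the sample points. The constant $c$ is absolute. For one pass and fixed $\sigma$, both bounds are attained up to logarithms of $n$ and of a covering number of the dictionary.

When these logarithms are negligible, the meaning of (2) is simple. A one-pass learner whose workspace is the size of the final network needs $I/J$ times more examples than an unrestricted learner. *The factor by which nonlinear approximation saves neurons is the factor by which it costs examples.* In the univariate example, $\varepsilon^{-4}$ becomes $\varepsilon^{-5}$. To avoid the loss, one must train with a workspace of size about $I$ and compress afterwards.

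For two further families we obtain matching bounds, up to logarithms, for every $T$.

* On the variation class of shallow ReLU networks in dimension $d\ge2$, a workspace the size of the network raises the number of examples in one pass from $\varepsilon^{-d-2}$ to more than $\varepsilon^{-2d}$.
* For piecewise polynomial networks on $W^s_p([0,1]^d)$, $s>d/p$, with error in $L_q$, $q\ge p$, the split survives in one pass exactly when $q\le p(1+s/d)$.

Trade-offs between memory and sample size are known for several finite-dimensional problems. See Shamir (2014) on finding a biased coordinate, Steinhardt and Duchi (2015) on sparse regression, Raz (2016) on parities, and the survey of Berg, Ordentlich, and Shayevitz (2024). Brown, Bun, and Smith (2022) give classification problems in which the memory must exceed the size of the model. For regression of smooth functions, the closest result we know is positive. Zhang and Simon (2022) attain the optimal $L_2$ rate on Sobolev ellipsoids with almost minimal memory.

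Our general lower bound, Theorem 1, is a relative of the bounds of Shamir (2014), Braverman et al. (2016), and Dagan and Shamir (2018) for locating a weak hidden signal. The main new point is that such a problem, of size proportional to $\mathrm{IC}^{\rm wor}(\varepsilon)$, is present for every kernel and every distribution of sample points, and that in one pass nothing essentially harder is present. No localized functions and no assumptions on eigenfunctions are used.

Section 2 defines the model, and Section 3 proves the general lower bound. Section 4 treats reproducing kernels. Sections 5 and 6 treat perceptron and piecewise polynomial networks.

## 2 The model with limited workspace

Let $F$ be a normed space of real functions on a measurable space $D$, and let $\mathcal F\subset F$ be a class of measurable functions. A *design* is a probability measure $\xi$ on $D$. The *examples* of $f\in\mathcal F$ are the pairs $(x_t,y_t)$ with

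$$y_t=f(x_t)+\sigma z_t,\qquad 1\le t\le n.$$

Here $\sigma>0$, the $x_t$ have distribution $\xi$, the $z_t$ are standard normal, and all these variables are independent.

A *learner with workspace $S\ge1$ and $T\ge1$ passes* has a state in $\{0,1\}^S$ and a random parameter $\omega$ independent of the examples. Starting from a fixed state, it reads the examples in the order $1,\dots,n$, and does so $T$ times. At each step the new state is a measurable function of $\omega$, the number of the step, the old state, and the current example. The output is an element $\tilde f\in F$ that depends measurably on $\omega$ and the final state.

A procedure that stores a network with $k$ parameters of $b$ bits each is such a learner, with $S=kb$. We count only the stored bits. Arithmetic, and tables that do not depend on the examples, are free in the lower and the upper bounds alike.

The learner has *error $\varepsilon$* if

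$$\mathbb P\big(\|f-\tilde f\|\le\varepsilon\big)\ge3/4\qquad\text{for all }f\in\mathcal F.$$

By Markov's inequality, our lower bounds also apply to learners with mean error $\varepsilon/4$. Let $n(\varepsilon,S,T)$ be the least $n$ for which some design and some learner have error $\varepsilon$. It is $\infty$ if there is no such $n$.

We need not require that $\tilde f$ be a network. Following Kon and Plaskota, one can replace $\tilde f$ by an element of $\mathcal F$ within $\varepsilon$ of it, if there is one, and then by an $\varepsilon$-network for that element. This gives $\mathrm{NC}^{\rm wor}(\varepsilon)$ neurons and error $3\varepsilon$. Our learners have countably many possible outputs, so this step raises no question of measurability.

**Lemma 1** *If $\mathcal F$ contains $Q$ elements at mutual distances greater than $2\varepsilon$, then every learner with error $\varepsilon$ has $2^S\ge3Q/4$.*

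*Proof.* For each $\omega$, at most $2^S$ of these elements lie within $\varepsilon$ of a possible output. Hence their probabilities of success sum to at most $2^S$. □

We write $|\cdot|$ for the Euclidean norm, and use the operator norm for matrices. Positive constants $c,C$ may change from line to line. They are absolute until Corollary 2.

## 3 A lower bound

The following theorem holds for any class and any norm.

**Theorem 1** *Let $\xi$ be a design. Suppose that $\mathcal F$ contains $0$ and functions $f_1,\dots,f_m$ with $\|f_i\|>2\varepsilon$ such that, for some $h>0$,*

$$\sum_{i=1}^m f_i(x)^2\le h^2\quad(x\in D),\qquad \int\Big(\sum_{i=1}^m a_if_i\Big)^2d\xi\le\frac{h^2}{m}\,|a|^2\quad(a\in\mathbb R^m). \tag{3}$$

*If $m\ge C$ and $\sigma\ge7h\ln m$, then every learner with error $\varepsilon$ for this design has*

$$n\ \ge\ c\,\frac{\sigma^2}{h^2}\,m\Big(\ln m+\frac m{ST}\Big).$$

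The proof uses the product structure of transcripts, as in Braverman et al. (2016), and a bound on conditional means of subgaussian vectors, as in Barnes, Han, and Özgür (2020).

*Proof.* Write $\mathbb P_0$ and $\mathbb P_i$ for the probabilities when $f=0$ and $f=f_i$. Let $\mathcal E$ be the event $\|\tilde f\|\le\varepsilon$. Then

$$\mathbb P_0(\mathcal E)\ge3/4,\qquad \mathbb P_i(\mathcal E)\le1/4\quad(1\le i\le m). \tag{4}$$

Put $B=h^2/\sigma^2$ and $\phi(x)=(f_i(x)/\sigma)_{i\le m}$. For $b\subset\{1,\dots,n\}$ let

$$\Gamma_b=\sum_{t\in b}\phi(x_t)\phi(x_t)^\top.$$

By (3), each term has norm at most $B$, and the mean of $\Gamma_b$ has norm at most $\mu=\#b\cdot B/m$. The matrix Chernoff inequality (Tropp, 2012) states that $\mathbb P(\|\Gamma_b\|\ge u)\le m(e\mu/u)^{u/B}$ for $u\ge e\mu$. In particular,

$$\mathbb P(\|\Gamma_b\|\ge u)\le m\,e^{-u/B}\qquad\text{if }u\ge8\,\#b\cdot B/m. \tag{5}$$

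Given the points $x_t$, the likelihood ratio of $(y_t)_{t\in b}$ under $\mathbb P_i$ with respect to $\mathbb P_0$ is

$$L_{b,i}=\exp\Big(\sum_{t\in b}\phi_i(x_t)\frac{y_t}{\sigma}-\frac12(\Gamma_b)_{ii}\Big).$$

*Step 1. Unlimited workspace.* We first show that

$$n>\frac{m\ln m}{16B}. \tag{6}$$

Suppose not, and let $\Gamma=\Gamma_{\{1,\dots,n\}}$. By (5), $\|\Gamma\|\le\frac12\ln m$ with probability at least $1-1/m$. For such points, the $\chi^2$-divergence of $m^{-1}\sum_i\mathbb P_i$ from $\mathbb P_0$ is

$$\frac1{m^2}\sum_{i,j}\big(e^{\Gamma_{ij}}-1\big)\le\frac{e^{\|\Gamma\|}-1}{m}\le m^{-1/2}.$$

Here we expanded the exponential and used that the $r$th entrywise power of $\Gamma$ has norm at most $\|\Gamma\|^r$. Thus $\mathbb P_0(\mathcal E)-m^{-1}\sum_i\mathbb P_i(\mathcal E)\le m^{-1}+m^{-1/4}$, which contradicts (4).

*Step 2. Blocks.* Put $\tau=1/(10\ln m)$, so that $\tau/B\ge4\ln m$. Divide $\{1,\dots,n\}$ into $\beta=\lceil n/\ell\rceil$ consecutive blocks of length at most $\ell=\lfloor\tau m/(8B)\rfloor$. By (6) we have $n\ge\ell$, and so $\beta\le32nB/(\tau m)$. It is therefore enough to prove

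$$\beta\tau ST>m/28000. \tag{7}$$

Assume that (7) fails. Then $\beta\le m^2$. By (5), with probability at least $1-1/m$, we have $\|\Gamma_b\|\le\tau$ for every block $b$. Fix such points, and fix $\omega$. Until the last paragraph of the proof, probabilities are conditional on these choices.

Let $\Pi$ be the list of the states at the ends of all blocks in all passes. It takes at most $2^{\beta ST}$ values and determines the output. An event $\{\Pi=\pi\}$ is an intersection of conditions, each involving the values $y_t$ of a single block. Hence the blocks remain independent given $\Pi$. With $\alpha_{b,i}=\mathbb E_0[L_{b,i}-1\mid\Pi]$ we obtain

$$\mathbb P_i(\Pi=\pi)=\mathbb P_0(\Pi=\pi)\prod_b\big(1+\alpha_{b,i}(\pi)\big). \tag{8}$$

For $b\ne b'$, conditional independence also gives

$$\mathbb E_0\,\alpha_{b,i}\alpha_{b',i}=\mathbb E_0(L_{b,i}-1)(L_{b',i}-1)=0.$$

So we may put

$$\delta_i=\mathbb E_0\sum_b\alpha_{b,i}^2=\mathbb E_0\Big(\sum_b\alpha_{b,i}\Big)^2.$$

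Outside an event of $\mathbb P_0$-probability at most $200\delta_i$, we have $\sum_b\alpha_{b,i}^2\le0.01$ and $|\sum_b\alpha_{b,i}|\le0.1$. Since $\ln(1+\alpha)\ge\alpha-\alpha^2$ for $|\alpha|\le0.1$, the product in (8) is then at least $e^{-0.11}>0.8$. Consequently,

$$\mathbb P_i(\mathcal E)\ge0.8\,\big(\mathbb P_0(\mathcal E)-200\,\delta_i\big). \tag{9}$$

*Step 3. The sum of the $\delta_i$.* Let $W\in\mathbb R^{\beta m}$ have the coordinates

$$W_{b,i}=\min(L_{b,i},2)-\mathbb E_0\min(L_{b,i},2).$$

The function $u\mapsto\min(e^u,2)$ is $2$-Lipschitz, and $\|\Gamma_b\|\le\tau$. So under $\mathbb P_0$ the vector $W$ is a $2\sqrt\tau$-Lipschitz function of the standard Gaussian vector $(y_t/\sigma)_{t\le n}$. Gaussian concentration gives $\mathbb E_0e^{\langle v,W\rangle}\le e^{2\tau|v|^2}$ for all $v$. For an event $A$ of positive probability, Jensen's inequality yields

$$\langle v,\mathbb E_0[W\mid A]\rangle\le2\tau|v|^2+\ln(1/\mathbb P_0(A)).$$

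Taking $v=\mathbb E_0[W\mid A]/(4\tau)$, we get $|\mathbb E_0[W\mid A]|^2\le8\tau\ln(1/\mathbb P_0(A))$. We average this over the events $\{\Pi=\pi\}$. As the entropy of $\Pi$ is at most $\beta ST\ln2$,

$$\mathbb E_0\big|\mathbb E_0[W\mid\Pi]\big|^2\le8\tau\beta ST\ln2.$$

The remainder $L_{b,i}-1-W_{b,i}$ is the centered version of $(L_{b,i}-2)_+$. With $r=(\ln2)/\tau\ge2$ and $m$ large,

$$\mathbb E_0(L_{b,i}-2)_+^2\le4\cdot2^{-r}\,\mathbb E_0L_{b,i}^r\le4\cdot2^{-r}e^{r^2\tau/2}\le4m^{-2.4}\le\tau/m.$$

Altogether,

$$\sum_i\delta_i\le2\,(8\tau\beta ST\ln2+\beta\tau)\le14\,\beta\tau ST\le m/2000.$$

Finally, average (9) over $i$, over $\omega$, and over the points. By (4) this gives $1/4\ge0.8\,(3/4-1/m-0.1)$, which is false. Hence (7) holds. □

Since the proof fixes the sample points, the bound holds even for a learner that is told all of them in advance.

**Corollary 1** *Suppose that $\mathcal F$ contains $0$ and $2m$ functions with disjoint supports, each of norm greater than $2\varepsilon$ and bounded pointwise by $h$. If $m\ge C$ and $\sigma\ge7h\ln m$, then the bound of Theorem 1 holds for $n(\varepsilon,S,T)$.*

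*Proof.* For any design, at least $m$ of the supports have measure at most $1/m$. The corresponding functions satisfy (3). □

## 4 Networks of reproducing kernels

Let $H$ be a separable Hilbert space of measurable functions on $D$ with reproducing kernel $K$, normalized so that $K(x,x)\le1$. Let $\mathcal F$ be its unit ball. The error is measured in the uniform norm, the observations are function values, and the neurons are $K_x=K(\cdot,x)$.

For a finite-dimensional subspace $V\subset H$ put

$$\rho(V)=\sup_{x\in D}\operatorname{dist}_H(K_x,V)=\sup\{\|f\|_\infty:\ f\in\mathcal F,\ f\perp V\}.$$

The radius of the information $f(x_1),\dots,f(x_n)$ is $\rho(\operatorname{span}\{K_{x_i}\})$, and adaption does not help; see Traub, Wasilkowski, and Woźniakowski (1988). Thus $\mathrm{IC}^{\rm wor}(\varepsilon)$ is the least number of points for which this radius is at most $\varepsilon$.

We fix $0<\varepsilon\le1$, define $I$ and $J$ by (1), and assume $1\le I<\infty$. Note that $J\le I$.

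### 4.1 Observations and neurons

The first lemma replaces arbitrary functionals by function values in a way that is stable under noise. Its proof maximizes a determinant, as in the optimal designs of Kiefer and Wolfowitz (1960). For related comparisons of function values with general linear information, see Neumayer, Pozharska, and Ullrich (2026).

**Lemma 2** *Let $m\ge1$ and $\eta>0$. If $\dim V\le m$ and $\rho(V)\le\eta$, then there are points $p_1,\dots,p_{2m}\in D$ and vectors $u(x)\in\mathbb R^{2m}$ such that*

$$\Big\|K_x-\sum_iu_i(x)K_{p_i}\Big\|_H\le3\eta,\qquad|u(x)|\le3\qquad(x\in D).$$

*Proof.* Choose the points, with repetitions allowed, so that $\det\big(K(p_i,p_j)+\eta^2\delta_{ij}\big)$ is at least $0.9$ times its supremum. Given $x$, let $A$ be the matrix of the same form for $p_1,\dots,p_{2m},x$. By Cramer's rule, the last diagonal entry $a$ of $A^{-1}$ is at least $0.9$ times any other. Hence $a\ge0.9\operatorname{tr}A^{-1}/(2m+1)$.

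Decomposing each neuron along $V$ and $V^\perp$, we write $A=A_1+A_2+\eta^2\,\mathrm{Id}$. Here $A_1$ and $A_2$ are positive semidefinite, $\operatorname{rank}A_1\le m$, and $\operatorname{tr}A_2\le(2m+1)\eta^2$. Take orthonormal $w_0,\dots,w_m\in\ker A_1$. Then $\sum_l\langle Aw_l,w_l\rangle\le3(m+1)\eta^2$, and so

$$\operatorname{tr}A^{-1}\ge\sum_l\frac1{\langle Aw_l,w_l\rangle}\ge\frac{m+1}{3\eta^2}.$$

Thus $1/a\le7\eta^2$. The claim follows from the Schur complement formula

$$\frac1a=\min_u\Big(\Big\|K_x-\sum_iu_iK_{p_i}\Big\|_H^2+\eta^2|u|^2+\eta^2\Big).\qquad□$$

The next lemma shows that $J$ is the right measure of the size of the network. Part (i) is the greedy argument; compare Wenzel, Santin, and Haasdonk (2023).

**Lemma 3** *(i) $\mathrm{NC}^{\rm wor}(\varepsilon)\le2J$.*

*(ii) $\mathcal F$ contains $2^{J-1}$ functions at mutual distances at least $2\varepsilon/3$.*

*Proof.* (i) Start with a span $V$ of at most $J$ neurons with $\rho(V)\le\varepsilon\sqrt J$. Let $g$ be the component of $f$ orthogonal to $V$. If $|g(x)|>\varepsilon$ for some $x$, add $K_x$ to $V$. This lowers $\|g\|_H^2$ by $g(x)^2/\operatorname{dist}(K_x,V)^2>1/J$. So the process stops after fewer than $J$ steps.

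(ii) We may assume $J\ge2$. Every span $V$ of $J-1$ neurons has $\rho(V)^2>\varepsilon^2(J-1)$. In particular, some $J$ neurons are linearly independent. Choose $J$ points whose Gram matrix $G$ has determinant at least half the supremum. Each of the corresponding neurons then has squared distance at least $\varepsilon^2(J-1)/2\ge\varepsilon^2J/4$ from the span of the others. Hence $\operatorname{tr}G^{-1}\le4/\varepsilon^2$.

For $v\in\{-1,1\}^J$, the minimal interpolant of the values $\varepsilon v_i/3$ at these points has squared norm $\varepsilon^2\langle G^{-1}v,v\rangle/9$. Its mean over $v$ is at most $4/9$. So at least half of these interpolants belong to $\mathcal F$. □

A general $H$ contains no functions with disjoint supports. The following lemma provides a substitute.

**Lemma 4** *Let $I\ge8$ and $m=\lfloor I/8\rfloor$. For every design $\xi$ there are $f_1,\dots,f_m\in\mathcal F$ with $\|f_i\|_\infty>\varepsilon/10$ that satisfy (3) with $h^2=18\varepsilon^2$.*

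*Proof.* Take points $p_1,\dots,p_{2I}$ from Lemma 2 with $\eta=\varepsilon$. The measure $\mu=I\xi+\sum_i\delta_{p_i}$ has mass $3I$. Define an equivalent Hilbert norm on $H$ by

$$\|f\|_*^2=\|f\|_H^2+Q(f),\qquad Q(f)=\varepsilon^{-2}\int f^2\,d\mu.$$

By Lemma 2,

$$|f(x)|\le3\varepsilon\|f\|_H+3\Big(\sum_if(p_i)^2\Big)^{1/2}\le\sqrt{18}\,\varepsilon\,\|f\|_*.$$

Therefore any $*$-orthonormal functions $f_1,\dots,f_m$ lie in $\mathcal F$ and satisfy (3). The first condition is Bessel's inequality. The second follows from $\int f^2d\xi\le\varepsilon^2\|f\|_*^2/I$.

Choose $*$-orthonormal functions of uniform norm greater than $\varepsilon/10$, one after another. Suppose that this stops before $m$ functions are found. On their $*$-orthogonal complement $E$ we then have $\|f\|_\infty\le\varepsilon\|f\|_*/10$. So a $*$-orthonormal basis $(e_l)$ of $E$ satisfies $\sum_le_l(x)^2\le\varepsilon^2/100$ for all $x$, and $Q$ has trace at most $0.03\,I$ on $E$. At most $0.06\,I$ of its eigenvalues exceed $1/2$.

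Removing their eigenvectors leaves a closed subspace $E'$ of codimension at most $I/4$ in $H$, on which $\|f\|_*^2\le2\|f\|_H^2$. Its orthogonal complement $V$ in $H$ has $\rho(V)\le\sqrt2\,\varepsilon/10$. By Lemma 2, at most $I/2$ function values have radius less than $\varepsilon$. This contradicts the definition of $I$. □

### 4.2 The trade-off

We can now prove the main result.

**Theorem 2** *(i) Let $I\ge C$ and $\sigma\ge30\,\varepsilon\ln I$. For every design, every learner with error $\varepsilon/20$ has*

$$S\ge J-1\qquad\text{and}\qquad n\ge c\,\frac{\sigma^2}{\varepsilon^2}\,I\Big(\ln I+\frac I{ST}\Big).$$

*(ii) Suppose that $X\subset D$ has at most $N$ points, $N\ge3$, and that every $K_x$ is within $\varepsilon$, in $H$, of some $K_{x'}$ with $x'\in X$. For every integer $k$ with $J\le k\le I$ there are a design and a one-pass learner with error $C\varepsilon$ for which*

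$$n=\Big\lceil\frac{1+\sigma^2}{\varepsilon^2}\,I\Big(\ln N+\frac Ik\Big)\Big\rceil\qquad\text{and}\qquad S\le Ck\ln N\ln n.$$

*Its output can be taken to be a network with $2J$ neurons.*

The learner in (ii) stores random linear sketches, an idea found in Mathé (1991) and in Alon, Matias, and Szegedy (1999). The sketches are taken in a norm that balances the function against the noise.

*Proof.* (i) The first bound follows from Lemmas 1 and 3. The second follows from Lemma 4 and Theorem 1, since $7\sqrt{18}<30$.

(ii) Put $M=2I$, $\bar\sigma^2=1+\sigma^2$, and $\nu=\varepsilon\sqrt k$. Take $p_1,\dots,p_M$ and $u(x)$ from Lemma 2 with $\eta=\varepsilon$. Let $x_t=p_{i_t}$ with $i_t$ uniform in $\{1,\dots,M\}$. If a point occurs more than once in the list, the learner picks one of its indices at random.

*The full data.* With $e_i$ the unit vectors of $\mathbb R^M$, put

$$\hat y=\frac Mn\sum_{t=1}^ny_t\,e_{i_t},\qquad\zeta=\hat y-(f(p_i))_{i\le M}.$$

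Then $\zeta$ has mean zero, and $\mathbb E|\zeta|^2\le M^2\bar\sigma^2/n\le4\nu^2$.

For $r\ge2$, the $r$th absolute moment of $My_tu_{i_t}(x)$ is at most $r!\,M^{r-1}(C\bar\sigma)^r$. Bernstein's inequality and a union bound give, with probability at least $0.95$,

$$\max_{x\in X}|\langle u(x),\zeta\rangle|\le C\bar\sigma\Big(\sqrt{\frac{M\ln N}n}+\frac{M\ln N}n\Big)\le C\varepsilon.$$

On this event, Lemma 2 yields

$$|\langle u(x),\hat y\rangle-f(x)|\le C\varepsilon\qquad(x\in X). \tag{10}$$

The learner cannot store $\hat y$, so it has to estimate the left-hand inner products from fewer numbers.

*The stored data.* In $H\oplus\mathbb R^M$ consider

$$\theta=(f,\ \zeta/\nu),\qquad z(v)=\Big(\sum_iv_iK_{p_i},\ \nu v\Big),\qquad Z=\{z(v):v\in\mathbb R^M\}.$$

Since $\mathbb E\|\theta\|^2\le5$, we have $\|\theta\|\le10$ with probability at least $0.95$. Moreover,

$$\langle z(v),\theta\rangle=\langle v,\hat y\rangle=\frac Mn\sum_{t=1}^ny_tv_{i_t}. \tag{11}$$

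So the inner product of $\theta$ with any fixed element of $Z$ is a running sum over the examples.

Let $V\subset H$ have dimension at most $J$ and $\rho(V)\le\varepsilon\sqrt J\le\nu$. Let $Z_0$ be the orthogonal projection of $V\oplus\{0\}$ onto $Z$, and let $Z_1=Z\ominus Z_0$. Write $z(u(x))=b_0(x)+b_1(x)$ with $b_j(x)\in Z_j$. By Lemma 2,

$$\|b_1(x)\|\le\operatorname{dist}\big(z(u(x)),V\oplus\{0\}\big)\le\nu+3\varepsilon+3\nu\le7\nu.$$

Let $R=\lceil k\ln N\rceil$, and let $\omega$ supply independent standard Gaussian vectors $g_1,\dots,g_R$ in $Z_1$. The learner keeps the sums (11) for these vectors and for an orthonormal basis of $Z_0$. At the end it forms

$$\hat f(x)=\langle b_0(x),\theta\rangle+\frac1R\sum_{j=1}^R\langle g_j,b_1(x)\rangle\langle g_j,\theta\rangle\qquad(x\in X).$$

Given $\theta$, the terms of the last sum are independent. They have mean $\langle b_1(x),\theta\rangle$ and subexponential norm at most $C\nu\|\theta\|$. By Bernstein's inequality, with probability at least $0.95$,

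$$\max_{x\in X}|\hat f(x)-\langle u(x),\hat y\rangle|\le C\nu\|\theta\|\Big(\sqrt{\frac{\ln N}R}+\frac{\ln N}R\Big)\le C\varepsilon\|\theta\|. \tag{12}$$

*Rounding.* The numbers $M$, $R$, $\bar\sigma$, $\nu$, $1/\nu$ and $1/\varepsilon$ are at most $2n$. Hence, with probability at least $0.95$, all partial sums, and all coefficients with which the stored sums enter $\hat f(x)$, are at most $n^C$ in absolute value. On this event, keeping $C\ln n$ bits of each sum changes $\hat f(x)$ by at most $\varepsilon$. There are at most $J+R$ sums, which gives the bound on $S$.

With probability at least $0.8$, all four events occur. Then (10) and (12) give $|\hat f-f|\le C\varepsilon$ on $X$. Round these values to multiples of $\varepsilon$, and assign to each $x\in D$ the value at its point $x'\in X$. Since $|f(x)-f(x')|\le\varepsilon$, the uniform error is at most $C\varepsilon$. The replacement described in Section 2, with Lemma 3(i), produces the network. □

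From now on $\sigma$ is fixed, and constants may depend on $\sigma$ and on the class. We write $\lambda=\ln(1/\varepsilon)$.

**Corollary 2** *Let $K$ be Hölder continuous on a bounded set $D\subset\mathbb R^d$, and let $\mathrm{IC}^{\rm wor}(\varepsilon)\asymp\varepsilon^{-\gamma}$ with $\gamma>0$. Then $J\asymp\varepsilon^{-2\gamma/(\gamma+2)}$. For small $\varepsilon$, we have $n(\varepsilon,S,1)=\infty$ if $S<cJ$. If $S\ge CJ\lambda^2$, then*

$$c\,\varepsilon^{-\gamma-2}\Big(\lambda+\frac{\varepsilon^{-\gamma}}S\Big)\ \le\ n(\varepsilon,S,1)\ \le\ C\,\varepsilon^{-\gamma-2}\Big(\lambda+\frac{\lambda^2\varepsilon^{-\gamma}}S\Big).$$

*Proof.* The order of $J$ follows from (1). Hölder continuity allows $\ln N\le C\lambda$. Apply Theorem 2(i) with $20\varepsilon$ in place of $\varepsilon$. Apply Theorem 2(ii) with $\varepsilon/C$ in place of $\varepsilon$, and with $k$ the smaller of $I$ and $\lfloor cS/\lambda^2\rfloor$. □

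For unlimited $S$ we get $\varepsilon^{-\gamma-2}\ln(1/\varepsilon)$, the expression that Kon and Plaskota quote for Hölder and Sobolev classes. Since $2\gamma/(\gamma+2)<\gamma$, the split fails by a power of $1/\varepsilon$ for every kernel covered by Corollary 2.

**Example 1** For the Sobolev space $W_2^s([0,1]^d)$, $s>d/2$, with a Matérn kernel, we have $\gamma=d/(s-d/2)$ and $J\asymp\varepsilon^{-d/s}$. For $s=d=1$, the feasible pairs in one pass are described, up to logarithms, by

$$S\ge\varepsilon^{-1},\qquad n\ge\varepsilon^{-4},\qquad nS\ge\varepsilon^{-6}.$$

The first two conditions are those of the split. The third does not follow from them.

## 5 Perceptron networks

In this section and the next, $I$ and $J$ denote explicit powers of $1/\varepsilon$. We say that *the trade-off is given by $J$ and $\Phi=\Phi(\varepsilon,S,T)$* if, for all small $\varepsilon$ and all $S$ and $T$:

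* (a) $n(\varepsilon,S,T)=\infty$ when $S<cJ$;
* (b) $n(\varepsilon,S,T)\ge c\,\Phi$;
* (c) $n(\varepsilon,\lceil\lambda^CS\rceil,T)\le\lambda^C\Phi$ when $S\ge J$.

Both upper bounds treat the $nT$ steps as one stream. Any $n_0\le n$ consecutive steps show distinct, hence independent, examples. Different stretches may share examples, which does not affect a union bound. Running sums are kept with $C\lambda$ bits, as in Section 4. A learner that would exceed its workspace stops and outputs zero.

Let $D$ be the unit ball of $\mathbb R^d$, $d\ge2$, and let the norm be uniform. The *variation class* $\mathcal F$ is the closed absolutely convex hull of the neurons

$$(w\cdot x-b)_+,\qquad|w|=1,\quad|b|\le1.$$

Its elements are $1$-Lipschitz and bounded by $2$. Put $I=\varepsilon^{-d}$ and $J=\varepsilon^{-2d/(d+3)}$. We use two known facts.

* Each $f\in\mathcal F$ is within $\varepsilon$ of an absolutely convex combination of $CJ$ neurons (Siegel, 2025). Rounding the parameters gives an $\varepsilon$-net $\mathcal G$ of $\mathcal F$ with $\log_2\#\mathcal G\le CJ\lambda$.
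* The $k$th entropy number of $\mathcal F$ in $L_2$ is at least $ck^{-1/2-3/(2d)}$ (Siegel and Xu, 2024). So $\mathcal F$ contains $2^{cJ}$ functions at mutual distances greater than $2\varepsilon$.

**Theorem 3** *For the variation class, the trade-off is given by $J$ and*

$$\Phi=\varepsilon^{-2}I\Big(1+\frac I{ST}\Big).$$

*Proof.* Part (a) follows from Lemma 1.

For (b), let $\varphi\ne0$ be smooth, radial and compactly supported. Fourier inversion in polar coordinates gives

$$\varphi(x)=\int_{|w|=1}g(w\cdot x)\,dw,\qquad g(t)=c\int_{\mathbb R}|r|^{d-1}\hat\varphi(r)e^{irt}\,dr.$$

The functions $g$ and $g'$ are bounded. Also $g''\in L_1(\mathbb R)$, because $|r|^{d+1}\hat\varphi(r)$ and its derivative are in $L_2$.

By Taylor's formula, a smooth ridge function $G(w\cdot x)$ lies in

$$\big(|G(-1)|+|G'(-1)|+\|G''\|_1\big)\,\mathcal F.$$

For $G(t)=\delta g((t-t_0)/\delta)$ this factor is bounded uniformly in $t_0$ and $0<\delta\le1$. Hence $c\,\delta\,\varphi((x-x_0)/\delta)\in\mathcal F$ for all $x_0$. With $\delta=C\varepsilon$ we obtain $cI$ functions with disjoint supports and uniform norm $3\varepsilon$. Now apply Corollary 1.

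For (c), let the design be uniform on an $\varepsilon$-net $p_1,\dots,p_M$ of $D$, with $M\le CI$. Let $\hat y_i$ be the mean of $My_t\mathbf 1\{x_t=p_i\}$ over $n_0=\lceil C\varepsilon^{-2}I\lambda\rceil$ consecutive steps. By Bernstein's inequality, with probability at least $3/4$ all the rounded $\hat y_i$ are within $\varepsilon$ of $f(p_i)$. We compute them in successive groups of $S$. This is possible if $n\ge n_0(1+M/(ST))$.

The estimates are stored by the halving method of Littlestone (1988); compare Steinhardt, Valiant, and Wager (2016). Initially all elements of $\mathcal G$ are alive. For $i=1,\dots,M$, let $\mu_i$ be the lower median of the values of the living elements at $p_i$. If $|\hat y_i-\mu_i|\le2\varepsilon$, store nothing. Otherwise store $(i,\hat y_i)$, and discard the elements whose value at $p_i$ differs from $\hat y_i$ by more than $2\varepsilon$.

Each record discards at least half of the living elements, and an element within $\varepsilon$ of $f$ is never discarded. So there are at most $CJ\lambda$ records. They determine all the sets of living elements, hence all the $\mu_i$, hence each $f(p_i)$ within $3\varepsilon$. Since $f$ is $1$-Lipschitz, they determine $f$ within $4\varepsilon$. Rescaling $\varepsilon$ completes the proof. □

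Here $J\le\varepsilon^{-2}$ in every dimension. A one-pass learner with workspace of order $J$ thus needs at least $c\,\varepsilon^{-2d}$ examples, although $C\varepsilon^{-d-2}\lambda$ examples suffice with a larger workspace.

## 6 Example: piecewise polynomial networks

We return to the example of Kon and Plaskota, now in any dimension and in the norms $L_q$. Let $\mathcal F$ be the unit ball of $W_p^s([0,1]^d)$, where $s>d/p$ is an integer and $1\le p\le q\le\infty$. A neuron is a polynomial of degree less than $s$ restricted to a dyadic cube. Put

$$J=\varepsilon^{-d/s},\qquad I=\varepsilon^{-d/(s-d/p+d/q)}.$$

Then $CJ$ neurons suffice for error $\varepsilon$ (Birman and Solomyak, 1967), and $I$ is the classical order of the number of exact values needed.

**Theorem 4** *For the Sobolev class in $L_q$, the trade-off is given by $J$ and*

$$\Phi=\varepsilon^{-2}\Big(J+I^{1-2/q}+\frac{I^{2-2/q}}{ST}\Big).$$

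*Proof.* *Lower bounds.* Consider signed sums of $cJ$ disjoint smooth bumps of height $C\varepsilon$ on a regular grid. By the Gilbert–Varshamov bound, they give $2^{cJ}$ elements of $\mathcal F$ at mutual distances greater than $2\varepsilon$. Lemma 1 yields (a). For any design, the Kullback–Leibler divergences between the corresponding samples are at most $Cn\varepsilon^2$. So Fano's inequality yields $n\ge c\,\varepsilon^{-2}J$.

The class also contains $cI$ single bumps with disjoint supports, $L_q$ norm greater than $2\varepsilon$, and height of order $I^{1/p-s/d}=\varepsilon I^{1/q}$. This height is a positive power of $\varepsilon$, so Corollary 1 applies. It gives the other two terms of $\Phi$.

*Upper bound.* We use the uniform design and threshold the coefficients in a basis, as in Donoho et al. (1995).

Let $V_j$ be the space of piecewise polynomials of degree less than $s$ on the $m_j=2^{jd}$ dyadic cubes of side $2^{-j}$, and let $V_{-1}=\{0\}$. The space $V_j\ominus V_{j-1}$ has an orthogonal basis of at most $Cm_j$ functions $\psi$. They are scaled copies of finitely many fixed functions, are supported on dyadic cubes with bounded overlap, and satisfy $\int\psi^2=1/m_j$ and $|\psi|\le C$.

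Let $\theta_j$ be the vector of the coefficients $\theta_\psi=m_j\int f\psi$ of level $j$. The Bramble–Hilbert lemma and the bounded overlap give

$$\|\theta_j\|_p\le Cm_j^{1/p-s/d},\qquad\Big\|\sum_\psi a_\psi\psi\Big\|_{L_q}\le Cm_j^{-1/q}\|a\|_q. \tag{13}$$

Hence the levels with $m_j>I$ contribute at most $C\varepsilon$, and we omit them.

For $m_j\le J$ put $u_j=1$. For $J<m_j\le I$, which occurs only if $p<q$, define $u_j$ by

$$u_j^{1/p-1/q}=(m_j/J)^{s/d}.$$

Let $t_j=\varepsilon u_j^{1/q}$. Then $m_j/J\le u_j\le I$ and $t_j\le1$. For $m_j>J$, the first bound in (13) reads

$$\|\theta_j\|_p\le Ct_j(m_j/u_j)^{1/p}. \tag{14}$$

Estimate $\theta_\psi$ by the mean of $m_jy_t\psi(x_t)$ over $n_j=\lceil C\lambda m_j/t_j^2\rceil$ consecutive steps. By Bernstein's inequality, with probability at least $3/4$ every rounded estimate is within $t_j$ of its coefficient. Keep only the estimates that exceed $2t_j$ in absolute value.

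A kept coefficient has $|\theta_\psi|>t_j$. So each level contributes at most $Cm_j/u_j\le CJ$ of them, trivially if $m_j\le J$ and by (14) otherwise.

The error in each coefficient is at most $\min(|\theta_\psi|,3t_j)$. The vector of errors of level $j$ therefore has $\ell_q$ norm at most

$$Ct_j(m_j/u_j)^{1/q}=C\varepsilon m_j^{1/q}.$$

For $m_j>J$ this follows from (14) and $\|a\|_q\le\|a\|_p^{p/q}\|a\|_\infty^{1-p/q}$. By (13), the total error is at most $C\lambda\varepsilon$.

We compute the estimates level by level, in groups of $S\ge J$. This takes $C\lambda^2S$ bits, and is possible if

$$n\ge\sum_jn_j\Big(1+\frac{Cm_j}{ST}\Big).$$

As functions of $m_j$, both $m_j/t_j^2$ and $m_j^2/t_j^2$ increase up to $J$ and are powers between $J$ and $I$. So they are bounded by their values at $J$ and at $I$. The sum is therefore at most $C\lambda^2\Phi$. Replacing $\varepsilon$ by $\varepsilon/(C\lambda)$ changes $I$ and $J$ by powers of $\lambda$ and gives (c). □

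Let $T=1$ and let $S$ be of order $J$. If $q\le p(1+s/d)$, then $I^{1-1/q}\le J$, so the third term of $\Phi$ is dominated by the first and the split survives up to logarithms. If $q>p(1+s/d)$, the third term exceeds both others by a power of $1/\varepsilon$. In the uniform norm, the split thus survives for $p=\infty$ and fails for every finite $p$.

The boundary $q=p(1+s/d)$ differs from the boundary $q=p(1+2s/d)$ at which the rate with unlimited workspace changes its form. For $d=1$ it also occurs in density estimation under privacy and communication constraints; see Butucea et al. (2020) and Acharya et al. (2021).

Finally, the order of the examples matters. Suppose that the same examples are sorted so that those in each dyadic cube are consecutive. Then only $C\lambda$ sums are open at any time, and one pass with $n=\max_jn_j$ and $C\lambda^2J$ bits computes all the thresholded estimates. So for Sobolev classes a learner that may arrange its observations faces no trade-off.

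We do not know whether this holds for every kernel. We also leave open whether the dependence on $T$ in Theorem 2(i) is attained for every kernel, and what happens if the examples are reshuffled between passes.
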